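# Misplaced flow and true error in combined travel forecasting models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy of a travel forecast can be measured by its misplaced flow, the number of trips that move when the trip table is recomputed from current costs. This paper determines, up to constant factors, how far such a table can be from equilibrium in the worst case. The network is arbitrary, link costs are of the BPR form, assignment is exact, and congestion is limited by a number Λ computed from the current solution. Suppose that a share ε of all trips is misplaced. In logit gravity models with user-equilibrium assignment, the worst-case share of trips in error is of order √ε for every Λ > 0. In random utility models with bounded cost sensitivity, without destination constraints or deterministic route choice, there is a threshold. The order is ε for Λ < 1/2, ε ln(1/ε)/ln ln(1/ε) for Λ = 1/2, and ε^α for Λ > 1/2, where α is an explicit function of Λ that decreases from 1 to 1/2.

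*Keywords:* Travel forecasting; Combined models; Accuracy measures; Error bounds

## 1. Introduction

Transportation projects are evaluated by comparing forecasts. A project may affect a thousand trips in a region that generates a million, so a small relative error in the computation can be larger than the effect under study. Since equilibrium is never computed exactly, the analyst needs to know how many trips in the computed solution are in the wrong place.

Bar-Gera and Boyce (2003) proposed two measures for this purpose. The *average excess cost* describes the accuracy of the assignment. The *total misplaced flow* is the sum of absolute differences between the current origin–destination (O–D) flows and those that the demand model produces from current costs. Being expressed in trips, it can be compared directly with the size of a project. For their Chicago model, with about 1.4 million trips per hour, they used a tolerance of 1000 trips per hour, and they noted that a tolerance is easier to accept when the discrepancy is widely spread.

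The misplaced flow, however, counts the trips that move in one feedback step. The quantity of interest is the number that must move to reach equilibrium. The proposal relies on these two numbers being comparable, however large the network.

Existing work does not settle this question. Practical tolerances come from case studies (Boyce et al., 2004). Error and sensitivity bounds for strongly monotone problems (Dafermos and Nagurney, 1984; Pang, 1987) use Euclidean norms, with constants that depend on the instance. Square-root bounds for monotone complementarity problems (Mangasarian and Shiau, 1986) also have such constants. The gap of Evans (1976) certifies the value of the objective function. Li et al. (2026) certify the benefits of network changes, and review recent local error bounds for logit assignment. Bagchi and Boyles (2026) describe the spectrum of the logit mapping, but eigenvalues do not control sums of absolute differences uniformly in the size of the network. Closest in spirit is the work of Englert et al. (2010), who showed that small perturbations of a fixed-demand equilibrium can be amplified without limit when there are many O–D pairs.

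This paper finds the order of the worst-case relation between misplaced flow and true error, for BPR link costs and two families of demand models. The network enters only through a *congestion number* Λ, which is four times the cost sensitivity of demand times the largest congestion delay on a route. It is computed without knowledge of the equilibrium.

The first family contains the gravity model of Bar-Gera and Boyce. With exact assignment, its worst-case error is of the order of the geometric mean of the misplaced flow and the *total* flow, at every positive level of congestion. Destination constraints alone can cause this, and so can deterministic route choice alone.

The second family excludes those two features. It contains origin-constrained logit and nested logit models, and logit stochastic assignment. Here the error is bounded by a network-independent multiple of the misplaced flow if and only if Λ < 1/2. For Λ > 1/2, a misplaced share ε allows an error share of order exactly $\varepsilon^{\alpha}$, where $\alpha=\alpha(\Lambda)\in(1/2,1)$ solves

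$$\max_{s\ge 0}\frac{\sinh((2\alpha-1)s)}{\cosh s}=\frac1{\sqrt{2\Lambda}}. \tag{1}$$

For example, α(2) = 5/6 and α(4) = 3/4. To my knowledge, neither the threshold nor the exponent has been identified before.

The upper bound for the first family is a standard monotonicity argument, arranged to involve only computed quantities. The second family takes more work, and borrows ideas from analysis. Testing equations against powers of the unknown is familiar from the $L^p$ theory of Markov semigroups (Liskevich and Perelmuter, 1995). The maximum in Eq. (1) appears in the study of the numerical index of $\ell_p$ spaces (Martín and Merí, 2009). The geometric scaling of the extremal networks resembles the staircase constructions of Conti et al. (2005).

Sections 2 and 3 define the models and the accuracy measures. Section 4 treats gravity models. Upper bounds for random utility models are proved in Section 5, and networks that attain them are built in Section 6. Section 7 gives conclusions and open questions.

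## 2. Formulations of combined models

Let $I$ be a finite set of travel *alternatives*, each with a non-empty finite set of routes. An alternative is typically an O–D pair together with a mode. Not every pair or mode has to be present. Route costs are sums of link costs of the BPR form

$$t_a(f_a)=t_a^0+c_af_a^4,\qquad c_a\ge0 .$$

The term $c_af_a^4$ is the *delay* on link $a$, and the link is *congested* if $c_a>0$. Fixed costs, such as those of transit or parking, are represented by links with $c_a=0$.

A *solution* is any non-negative vector $\mathbf h$ of route flows. It determines the flows $\mathbf d=\{d_i\}$ of the alternatives, the link flows $\mathbf f$, and the minimum route costs $\mathbf u=\{u_i\}$. Demand is a continuous positive function $\Phi(\mathbf u)$ with constant total $N=\sum_i\Phi_i(\mathbf u)$. A solution is an *equilibrium* if it uses only minimum cost routes and $\mathbf d=\Phi(\mathbf u)$. An equilibrium exists (Bar-Gera and Boyce, 2003, Section 2), and its variables are marked by an asterisk. In both families below $\mathbf d^*$ is unique, as follows from the bounds to be proved.

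The family $\mathcal G$ of *gravity models* allows arbitrary route sets, and has

$$\Phi(\mathbf u)=\operatorname{argmin}\Big\{\mathbf u\cdot\mathbf d+\frac1\mu\sum_i d_i(\ln d_i-1):\ \mathbf d\in D\Big\}. \tag{2}$$

Here $\mu>0$, and $D$ consists of the non-negative solutions of a system of linear equations that fixes the total flow and has a positive solution. Origin and destination totals give the doubly constrained model, with or without mode choice.

In the family $\mathcal U$ of *random utility models*, each alternative has a single route. The function Φ is continuously differentiable, and for all $\mathbf u$

$$\frac{\partial\Phi_i}{\partial u_k}=\frac{\partial\Phi_k}{\partial u_i}\ge0\quad(i\ne k),\qquad -\frac{\partial\Phi_i}{\partial u_i}\le\mu\,\Phi_i . \tag{3}$$

The first condition holds in smooth additive random utility models. The second bounds the cost sensitivity. Both hold when fixed populations choose by logit, or by nested logit consistent with utility maximization, with dispersion parameters at most μ. Logit assignment (Fisk, 1980) is included by listing every route as an alternative.

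## 3. Accuracy measures

Given a solution, let $\mathbf d'=\Phi(\mathbf u)$. The total misplaced flow and the true error are

$$M=\sum_i|d_i-d_i'|,\qquad E=\sum_i|d_i-d_i^*| .$$

The excess cost of a route is its cost minus the minimum cost for its alternative. The average excess cost, AEC, is the sum of route flows times excess costs, divided by $N$.

To measure congestion, convert $\mathbf h$ to route flows $\mathbf h'$ with totals $\mathbf d'$. Where $d_i'\le d_i$, scale down the route flows of alternative $i$. Where $d_i'>d_i$, add the difference to one of its minimum cost routes. Then $\sum_r|h_r-h_r'|=M$. Let $\mathbf f'$ be the link flows of $\mathbf h'$, and put

$$\hat f_a=\max\{f_a,f_a'\},\qquad \sigma_a=\mu\hat f_a\,t_a'(\hat f_a)=4\mu c_a\hat f_a^4 .$$

The *congestion number* of the solution is the maximum of $\sum_{a\in r}\sigma_a$ over the routes $r$ used by $\mathbf h$ or $\mathbf h'$. Throughout, Λ > 0 denotes an upper bound on this number. If μ = 0.1 per minute and route delays are at most 10 minutes, one may take Λ = 4.

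A related measure of the discrepancy in link flows is

$$\Theta=\frac\mu4\sum_a t_a'(\hat f_a)(f_a-f_a')^2\ \le\ \frac14\sum_a\sigma_a|f_a-f_a'|\ \le\ \frac{\Lambda M}{4}. \tag{4}$$

The first inequality uses $|f_a-f_a'|\le\hat f_a$, and the second follows by summing over routes.

For a family $\mathcal C$, let $\omega_{\mathcal C}(\Lambda,\varepsilon)$ be the supremum of $E/N$ over all models in $\mathcal C$ and all solutions with AEC = 0, congestion number at most Λ, and $M/N\le\varepsilon$. The symbol ≍ denotes equality up to positive factors that depend only on Λ, for all sufficiently small ε.

Write $\Delta t_a=t_a(f_a)-t_a(f_a^*)$. The equilibrium may be more congested than the current solution, and this is accounted for by

$$S=\mu\sum_{a:\,f_a^*>\hat f_a}|\Delta t_a|\,(f_a^*-\hat f_a)\ \ge 0 .$$

**Lemma 1.** *Every solution satisfies*
$$\mu(\mathbf u-\mathbf u^*)\cdot(\mathbf d^*-\mathbf d')+S\le\Theta+\mu N\,\mathrm{AEC}.$$

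**Proof.** Let $\mathbf t$ and $\mathbf t^*$ be the current and equilibrium link costs. At current costs, $\mathbf h'$ has no more total excess cost than $\mathbf h$, so $\mathbf t\cdot\mathbf f'\le\mathbf u\cdot\mathbf d'+N\,\mathrm{AEC}$. Also $\mathbf t\cdot\mathbf f^*\ge\mathbf u\cdot\mathbf d^*$, $\mathbf t^*\cdot\mathbf f'\ge\mathbf u^*\cdot\mathbf d'$ and $\mathbf t^*\cdot\mathbf f^*=\mathbf u^*\cdot\mathbf d^*$. Hence

$$(\mathbf u-\mathbf u^*)\cdot(\mathbf d^*-\mathbf d')\le N\,\mathrm{AEC}+\sum_a\Delta t_a\,(f_a^*-f_a').$$

If $f_a^*>\hat f_a$, the term of link $a$ is at most $-|\Delta t_a|(f_a^*-\hat f_a)$. If $f_a^*<\min\{f_a,f_a'\}$, it is non-positive. Otherwise $f_a^*$ lies between $f_a$ and $f_a'$, and the term is at most

$$t_a'(\hat f_a)\,|f_a-f_a^*|\,|f_a^*-f_a'|\le t_a'(\hat f_a)(f_a-f_a')^2/4 .$$

Summing and multiplying by μ gives the claim. □

## 4. Error bounds for gravity models

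We begin with two examples in which at most four trips are misplaced and the error is arbitrarily large. In the first, the solution is the trip table computed from free-flow costs. This is the starting point of the algorithm of Bar-Gera and Boyce (2003), and it passes both of their accuracy tests.

**Lemma 2.** *For every Λ > 0 there is $c>0$ with the following property. For every integer $K\ge2$ there is a doubly constrained model with one mode, one route per O–D pair and $K^2\le N\le4K^2$, whose free-flow trip table has congestion number Λ, AEC = 0, $M\le4$ and $E\ge cK$.*

**Proof.** The O–D pairs form two parts with no zone in common. The *ring* has origins and destinations $1,\dots,K$, and pairs $(k,k)$ and $(k,k+1)$, with indices modulo $K$. The *block* has two origins, two destinations and all four pairs. Let $\mathbf d$ equal 1 on pair $(1,1)$ and on the block, and $K$ on every other pair. Use its origin and destination totals as constraints, so that $N=2K^2-K+5$. Choose free-flow route costs equal to a large constant minus $\mu^{-1}\ln d_i$. Then $\mathbf d$ is the free-flow table.

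Put $\delta=\Lambda/(4\mu)$. There are two congested links. Link A has delay $\delta(f/2)^4$, and is shared by pair $(1,1)$ and one pair of the block. Link B has delay $\delta(f/K)^4$, and is used only by pair $(1,2)$.

At $\mathbf d$, both pairs from origin 1 have delay δ, which is absorbed by the balancing factor of that origin. Thus $\mathbf d'=\mathbf d$ on the ring. Each entry of the block changes by less than 1, so $M\le4$. The block pair on A loses flow, so $\mathbf f'\le\mathbf f$ and the congestion number is $4\mu\delta=\Lambda$.

By the constraints, the equilibrium has flow $1-x$ on the block pair using A and on the opposite pair, and $1+x$ on the other two. On the ring, $d_{kk}^*=d_{kk}+z$ and $d_{k,k+1}^*=K-z$. The delays are

$$\delta_A=\delta\Big(1-\frac{x-z}{2}\Big)^4,\qquad \delta_B=\delta\Big(1-\frac zK\Big)^4 .$$

The optimality conditions of Eq. (2) are $x=\tanh(\mu\delta_A/4)\in(0,1)$ and

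$$\ln(1+z)+(K-1)\ln(1+z/K)-K\ln(1-z/K)=\mu(\delta_B-\delta_A). \tag{5}$$

If $z\le0$, the left side is non-positive and the right side is positive. Hence $z>0$ and $\delta_B>\delta_A$, which gives $z<x$. It follows that $1-(x-z)/2\ge1/2$, so $\delta_A\ge\delta/16$ and $x\ge\tanh(\Lambda/256)$.

The left side of Eq. (5) is at most $4z$. By the mean value theorem, the right side is at least

$$\frac{\mu\delta}{2}\Big(\frac{x-z}{2}-\frac zK\Big)\ge\frac{\Lambda}{16}(x-2z).$$

Therefore $z\ge\Lambda\tanh(\Lambda/256)/(64+2\Lambda)$. Finally, $E\ge2Kz$. □

The second example uses route choice to make one trip displace many others, the kind of amplification found by Englert et al. (2010).

**Lemma 3.** *For every Λ > 0 there is $c>0$ with the following property. For every integer $K\ge2$ there is a model with fixed O–D totals, logit mode choice and $K^2\le N\le4K^2$, having a solution with congestion number at most Λ, AEC = 0, $M\le4$ and $E\ge cK$.*

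**Proof.** Let $\mu\delta=\min\{\Lambda/6,1\}$. An arterial has $K$ consecutive links, each with delay $(\delta/K)(f/2)^4$. A freeway link has delay $\delta\,(f/(K^2+K))^4$. There are three kinds of O–D pairs:

- A small pair has 2 travelers, who drive the whole arterial or take transit.
- A large pair has $2K^2$ travelers, who drive on the freeway or take transit.
- For $k=1,\dots,K$, a local pair has 2 drivers, who use either arterial link $k$ or the freeway.

Choose the fixed costs so that an even split of every pair is the equilibrium. Define

$$z=K^2\tanh\frac{\mu\delta}{4K},\qquad y=\frac zK+(K+1)\Big[\Big(1+\frac1{2K}\Big)^{1/4}-1\Big],\qquad x=y+2\Big[\Big(\frac32\Big)^{1/4}-1\Big].$$

Then $0<y\le1/2$ and $0<x\le3/4$. Starting from equilibrium, move $x$ travelers of the small pair to the arterial, $y$ drivers of each local pair to the freeway, and $z$ travelers of the large pair to transit.

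The delay of every congested link rises by exactly $\delta/(2K)$. Hence AEC = 0, and the large pair satisfies the logit formula. Only the small pair has misplaced flow, so $M\le4$. Its auto flow is lower in $\mathbf d'$ than in $\mathbf d$, so $\mathbf f'\le\mathbf f$. Route delays are at most $3\delta/2$, and the congestion number is at most $6\mu\delta\le\Lambda$. Finally, $E\ge2z\ge K\mu\delta/4$. □

**Theorem 1.** *Every solution of a model in $\mathcal G$ satisfies*

$$E\le M+\sqrt{N(\Theta+\mu N\,\mathrm{AEC})}\le M+\sqrt{N(\Lambda M/4+\mu N\,\mathrm{AEC})}. \tag{6}$$

*Moreover, $\omega_{\mathcal G}(\Lambda,\varepsilon)\asymp\sqrt\varepsilon$ for every Λ > 0. This remains true within doubly constrained models without route choice, and within models of mode and route choice with fixed O–D totals.*

**Proof.** By the optimality conditions of Eq. (2), the vector with entries $\ln(d_i'/d_i^*)+\mu(u_i-u_i^*)$ is orthogonal to $\mathbf d'-\mathbf d^*$. Therefore

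$$\mu(\mathbf u-\mathbf u^*)\cdot(\mathbf d^*-\mathbf d')=\sum_i(d_i'-d_i^*)\ln\frac{d_i'}{d_i^*}\ge\sum_i\frac{2(d_i'-d_i^*)^2}{d_i'+d_i^*}\ge\frac1N\Big(\sum_i|d_i'-d_i^*|\Big)^2,$$

where the last step is the Cauchy–Schwarz inequality. Lemma 1, Eq. (4) and the triangle inequality give Eq. (6). For the lower bound, take $K=\lceil2/\sqrt\varepsilon\,\rceil$ in Lemma 2 or Lemma 3. □

Eq. (6) also makes the role of spreading precise. If $|f_a-f_a'|\le(M/N)\hat f_a$ on every link, then $\Theta\le\Lambda M^2/(4N)$, and with exact assignment $E\le(1+\sqrt\Lambda/2)M$.

## 5. Error bounds for random utility models

In this section the model belongs to $\mathcal U$, so AEC = 0. Links on no route are ignored. Let $A_{ai}=1$ if the route of alternative $i$ contains link $a$, and $A_{ai}=0$ otherwise. Since $\mathbf d'$ is positive, $\sum_aA_{ai}\sigma_a\le\Lambda$ for every $i$.

Number the alternatives. For a pair $\pi=(i,k)$ with $i<k$, put $B_{a\pi}=A_{ai}-A_{ak}$. Let $\mathbf e_\pi$ be the vector with entries $+1$ at $i$, $-1$ at $k$, and 0 elsewhere.

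The first step replaces the nonlinear model by a linear system. The replacement is valid at any distance from equilibrium, and it enlarges the residual only by a constant factor.

**Lemma 4.** *There are weights $w_\pi\ge0$, numbers $y_a$ and a vector $\boldsymbol\rho$ such that, with $x_\pi=\sum_aB_{a\pi}\sigma_ay_a$:*

*(a) $\sum_{\pi\ni i}w_\pi\le d_i'$ for all $i$, and hence $\sum_\pi w_\pi\le N/2$ and $\sum_\pi|B_{a\pi}|w_\pi\le\hat f_a$;*

*(b) $|y_a|\le1$, $\ y_a(f_a-f_a^*)\ge0$ and $\hat f_a|y_a|\le|f_a-f_a^*|$;*

*(c) $\mathbf d-\mathbf d^*=\boldsymbol\rho-\sum_\pi w_\pi x_\pi\mathbf e_\pi$ and $\|\boldsymbol\rho\|_1\le(1+2\Lambda)M$.*

**Proof.** Let $\mathbf u^\theta=\mathbf u^*+\theta(\mathbf u-\mathbf u^*)$. For $\pi=(i,k)$ put

$$v_\pi=\frac1\mu\int_0^1\frac{\partial\Phi_i}{\partial u_k}(\mathbf u^\theta)\,d\theta,\qquad z_\pi=\mu(\mathbf u-\mathbf u^*)\cdot\mathbf e_\pi .$$

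The Jacobian of Φ is symmetric and total demand is constant, so its rows sum to zero. Hence $\mathbf d'-\mathbf d^*=-\sum_\pi v_\pi z_\pi\mathbf e_\pi$. With $J=\sum_\pi v_\pi z_\pi^2$, Lemma 1 and Eq. (4) give

$$J+S\le\Lambda M/4. \tag{7}$$

We first reduce the weights. Let $W_i=\sum_{\pi\ni i}v_\pi$ and $V_i=\sum_{\pi\ni i}v_\pi|z_\pi|$. The total variation of $\Phi_i(\mathbf u^\theta)$ over $0\le\theta\le1$ is at most $V_i$. By Eq. (3),

$$W_i\le\int_0^1\Phi_i(\mathbf u^\theta)\,d\theta\le d_i'+V_i .$$

Put $\lambda_i=\min\{1,d_i'/W_i\}$, with $\lambda_i=1$ if $W_i=0$, and let $w_\pi=v_\pi\min\{\lambda_i,\lambda_k\}$. This gives (a). When $W_i>0$ we have $1-\lambda_i\le V_i/W_i$, so the Cauchy–Schwarz inequality yields

$$\sum_\pi(v_\pi-w_\pi)|z_\pi|\le\sum_i(1-\lambda_i)V_i\le\sum_i\sum_{\pi\ni i}v_\pi z_\pi^2=2J. \tag{8}$$

Next we reduce the cost differences. If $c_a=0$, set $y_a=0$. Otherwise $\sigma_a>0$, and we set

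$$y_a=\frac{\mu\,\Delta t_a}{\sigma_a\,\ell_a^4},\qquad \ell_a=\max\{1,f_a^*/\hat f_a\}.$$

Both $f_a$ and $f_a^*$ are at most $\ell_a\hat f_a$. Thus $\mu|\Delta t_a|\le\ell_a^4\sigma_a/4$ and $\mu|\Delta t_a|\le\ell_a^3\sigma_a|f_a-f_a^*|/\hat f_a$, which proves (b).

Now $z_\pi=\mu\sum_aB_{a\pi}\Delta t_a$ and $1-\ell_a^{-4}\le4(\ell_a-1)$. Using (a),

$$\sum_\pi w_\pi|z_\pi-x_\pi|\le\sum_a\hat f_a\,(1-\ell_a^{-4})\,\mu|\Delta t_a|\le4S. \tag{9}$$

Define $\boldsymbol\rho=\mathbf d-\mathbf d'-\sum_\pi(v_\pi z_\pi-w_\pi x_\pi)\mathbf e_\pi$. The identity in (c) holds, and Eqs. (7)–(9) give $\|\boldsymbol\rho\|_1\le M+4J+8S\le(1+2\Lambda)M$. □

In particular,

$$E\le(1+2\Lambda)M+2\sum_\pi w_\pi|x_\pi|. \tag{10}$$

Let $\kappa=(2\Lambda)^{-1/2}$ and $\nu_{a\pi}=w_\pi|B_{a\pi}|\sigma_a$. Then $\sum_\pi\nu_{a\pi}\le\sigma_a\hat f_a$ and $\sum_a\nu_{a\pi}\le2\Lambda w_\pi$. Add one artificial link index, with $y_a=0$ and $B_{a\pi}=0$, and choose its non-negative weights $\nu_{a\pi}$ so that

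$$\sum_a\nu_{a\pi}=2\Lambda w_\pi\quad\text{for every }\pi. \tag{11}$$

For an odd non-decreasing function φ and $X,Y\ge0$, define

$$F_\varphi(X,Y)=\kappa\big(X\varphi(X)+Y\varphi(Y)\big)-\big|X\varphi(Y)-Y\varphi(X)\big| .$$

The next lemma reduces the problem to estimating this function of two variables.

**Lemma 5.** *If φ is odd and non-decreasing, and $\varphi(1)\le1$, then*
$$\sum_{a,\pi}\nu_{a\pi}F_\varphi(\kappa|x_\pi|,|y_a|)\le\kappa\Lambda(1+2\Lambda)M .$$

**Proof.** Put $X_\pi=\kappa x_\pi$. Multiply the definition of $x_\pi$ by $w_\pi\varphi(X_\pi)$ and sum over π. By Eq. (11),

$$\kappa\sum_{a,\pi}\nu_{a\pi}X_\pi\varphi(X_\pi)=\sum_{a,\pi}\nu_{a\pi}B_{a\pi}\,y_a\varphi(X_\pi). \tag{12}$$

By Lemma 4(c), every real link satisfies

$$f_a-f_a^*=\sum_iA_{ai}\rho_i-\sum_\pi B_{a\pi}w_\pi x_\pi .$$

Multiply by $\kappa\sigma_a\varphi(y_a)$. By Lemma 4(b), the left side is then at least $\kappa\sigma_a\hat f_ay_a\varphi(y_a)$, and $|\varphi(y_a)|\le1$. Summing over links gives

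$$\kappa\sum_{a,\pi}\nu_{a\pi}\,y_a\varphi(y_a)\le\kappa\Lambda\|\boldsymbol\rho\|_1-\sum_{a,\pi}\nu_{a\pi}B_{a\pi}X_\pi\varphi(y_a). \tag{13}$$

Add Eqs. (12) and (13). The products $y_a\varphi(X_\pi)$ and $X_\pi\varphi(y_a)$ never have opposite signs, so the absolute value of their difference depends only on $|X_\pi|$ and $|y_a|$. Since $|B_{a\pi}|\le1$, the claim follows. □

For $1<p\le2$ define

$$m(p)=\max_{0\le\tau\le1}\frac{\tau^{p-1}-\tau}{1+\tau^p}.$$

By homogeneity,

$$|XY^{p-1}-YX^{p-1}|\le m(p)(X^p+Y^p)\qquad(X,Y\ge0). \tag{14}$$

The substitution $\tau^p=e^{-2s}$ shows that $m(p)$ is the left side of Eq. (1) with $\alpha=1/p$. Thus $m$ is continuous and strictly decreasing, $m(2)=0$, and $m(p)\to1$ as $p\to1$. For Λ > 1/2 there is therefore exactly one $p\in(1,2)$ with $m(p)=\kappa$, and $\alpha(\Lambda)=1/p$.

At this value of $p$, the choice $\varphi(X)=X^{p-1}$ makes $F_\varphi$ vanish along certain rays, so it gives no bound. Subtracting a constant from φ repairs this.

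**Lemma 6.** *Let Λ > 1/2, $m(p)=\kappa$, and $\varphi(X)=\max\{X^{p-1}-1,0\}$ for $X\ge0$. There are $c,C>0$, depending only on Λ, such that $F_\varphi(X,Y)\ge c(X+Y)-C$ for all $X,Y\ge0$.*

**Proof.** We have $F_\varphi(X,Y)=\min\{H(X,Y),H(Y,X)\}$, where

$$H(X,Y)=\kappa\big(X\varphi(X)+Y\varphi(Y)\big)-X\varphi(Y)+Y\varphi(X).$$

As $H$ is continuous, it suffices to show that $\liminf H(X,Y)/(X+Y)>0$ when $X+Y\to\infty$. With $\chi(X)=\min\{X^{p-1},1\}$, write $H=H_0+H_1$, where

$$H_0=\kappa(X^p+Y^p)-XY^{p-1}+YX^{p-1},$$
$$H_1=X\chi(Y)-Y\chi(X)-\kappa\big(X\chi(X)+Y\chi(Y)\big).$$

By Eq. (14), $H_0\ge0$. Also $|H_1|\le2(X+Y)$.

By compactness we may consider a sequence along which $(X,Y)/(X+Y)\to(X_0,Y_0)$. If $H_0(X_0,Y_0)>0$, then $H/(X+Y)\to\infty$, because $H_0$ is homogeneous of degree $p>1$.

If $H_0(X_0,Y_0)=0$, then $\tau=Y_0/X_0$ lies in $(0,1)$ and $\kappa=(\tau^{p-1}-\tau)/(1+\tau^p)$. Both $X$ and $Y$ tend to infinity, so

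$$\frac{H_1}{X+Y}\to\frac{1-\tau}{1+\tau}-\kappa=\frac{(1-\tau^{p-1})(1+\tau^2)}{(1+\tau)(1+\tau^p)}>0 .\qquad\square$$

**Theorem 2.** *Consider a solution of a model in $\mathcal U$ with congestion number at most Λ.*

*(i) If Λ < 1/2, then* $E\le\dfrac{1+2\Lambda}{1-2\Lambda}\,M$.

*(ii) For every $p\in(1,2]$ with $\sqrt{2\Lambda}\,m(p)<1$,*

$$E\le(1+2\Lambda)M+\sqrt{2\Lambda}\;N^{1-1/p}\left(\frac{(1+2\Lambda)M}{1-\sqrt{2\Lambda}\,m(p)}\right)^{1/p}. \tag{15}$$

*(iii) If Λ > 1/2, then $E\le(1+2\Lambda)M+C_\Lambda N^{1-\alpha}M^{\alpha}$, where α is given by Eq. (1) and $C_\Lambda$ depends only on Λ.*

**Proof.** (i) By Lemma 4,

$$\sum_\pi w_\pi|x_\pi|\le\sum_a\sigma_a\hat f_a|y_a|\le\sum_a\sigma_a|f_a-f_a^*|\le\Lambda E .$$

Substitute this in Eq. (10).

(ii) Take $\varphi(X)=X^{p-1}$ for $X\ge0$. By Eq. (14), $F_\varphi(X,Y)\ge(\kappa-m(p))X^p$. Lemma 5 and Eq. (11) give

$$2\sum_\pi w_\pi|x_\pi|^p\le\kappa^{-p}\,\frac{(1+2\Lambda)M}{1-m(p)/\kappa}.$$

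Apply Hölder's inequality with $2\sum_\pi w_\pi\le N$, and then Eq. (10).

(iii) The case $M=0$ follows from (ii) with $p=2$. Otherwise let $p=1/\alpha$ and $\theta=(M/N)^{1/p}$, and take $\varphi(X)=\max\{X^{p-1}-\theta^{p-1},0\}$ for $X\ge0$. Rescaling Lemma 6 gives $F_\varphi(X,Y)\ge c\,\theta^{p-1}X-C\theta^p$. Since $\sum_{a,\pi}\nu_{a\pi}\le\Lambda N$, Lemma 5 yields

$$2\Lambda\kappa c\,\theta^{p-1}\sum_\pi w_\pi|x_\pi|\le C\Lambda N\theta^p+\kappa\Lambda(1+2\Lambda)M .$$

As $M=N\theta^p$, the sum on the left is at most a constant times $N\theta=N^{1-\alpha}M^\alpha$. Eq. (10) completes the proof. □

## 6. Networks that attain the bounds

The extremal networks are sequences of street grids. Each street crosses a larger number of busier streets, which in turn cross still more. A disturbance becomes relatively weaker at each stage, but it reaches enough additional traffic for its total to grow.

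**Lemma 7.** *Let Λ ≥ 1/2 and $\kappa=(2\Lambda)^{-1/2}$. Suppose that $q>1$ and $0<\tau<1$ satisfy*

$$\beta:=1-q\tau^2=\kappa\tau(1+q). \tag{16}$$

*For every $n\ge1$ there is a model in $\mathcal U$ on an acyclic network, and a solution with congestion number at most Λ, such that*

$$N\le2\sum_{j=0}^nq^{2j},\qquad M\le5+\frac{18\,q\tau}{\beta^4},\qquad E\ge\sum_{j=0}^n(q\tau)^{2j}.$$

**Proof.** *Network.* Let $Q$ be a large integer. Level $j=0,\dots,n$ consists of $K_j=\lfloor Qq^j\rfloor$ numbered one-way streets. A street of level $j$ first crosses all streets of level $j-1$ and then all streets of level $j+1$, when these levels exist, each in numerical order. Every crossing is a congested link shared by the two streets. The crossings between levels $j-1$ and $j$ form grid $j$. Other links have constant costs.

A path visits the grids in increasing order, and along it the street number of each level never decreases. Hence the network is acyclic, and each street is the only path between its endpoints. Take two identical copies of this network, labeled + and −.

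*Demand.* Each street of level $j$ has an origin with $2P_j$ travelers, where $P_j=q^j/Q$. They choose between two destinations, located at the ends of the two copies of the street. If the costs are $u_+$ and $u_-$, the flows are

$$\Phi_\pm=P_j\big(1\mp R(\mu(u_+-u_-))\big),\qquad R(\zeta)=\operatorname{sgn}(\zeta)\,(1-e^{-|\zeta|}).$$

At level $n$ the argument of $R$ is multiplied by β. This is binary choice with independent exponential utility terms. Since $R'=1-|R|$, Eq. (3) holds. We shall use $|R(\zeta)|\le\min\{1,|\zeta|\}$ and $|R(\zeta)-\zeta|\le\zeta^2/2$.

By symmetry, every population splits evenly at equilibrium. Each crossing in grid $j$ then carries $F_j=(1+q)P_{j-1}$.

*Solution and link costs.* Let $\xi_j=\tau^{2j}$. Give the two copies of each street of level $j$ the flows $P_j(1\pm(-1)^j\xi_j)$. The crossings in grid $j$ then carry $F_j(1\pm(-1)^{j-1}\eta_j)$, where by Eq. (16)

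$$\eta_j=\frac{\xi_{j-1}-q\xi_j}{1+q}=\kappa\tau^{2j-1}\in(0,1).$$

Put $b=2/\beta^2$. Define the BPR coefficient $c_j$ of these crossings by

$$4\mu c_jF_j^4(1+b\eta_j)^4=s_j:=\frac{\Lambda}{(1+q)\,Qq^{j-1}} .$$

For a crossing in grid $j$, μ times the cost of the + copy minus that of the − copy is $(-1)^{j-1}2s_j\tilde\eta_j$, where

$$\tilde\eta_j=\frac{\eta_j(1+\eta_j^2)}{(1+b\eta_j)^4},\qquad \eta_j(1-4b\eta_j)\le\tilde\eta_j\le\eta_j . \tag{17}$$

For $j\ge1$, the recomputed flows at level $j$ are therefore $P_j(1\pm(-1)^jR(\zeta_j))$, with

$$\zeta_j=2K_{j-1}s_j\tilde\eta_j-2K_{j+1}s_{j+1}\tilde\eta_{j+1}\quad(j<n),\qquad \zeta_n=2\beta K_{n-1}s_n\tilde\eta_n .$$

By Eq. (16),

$$2K_{j-1}s_j\eta_j\le\frac{\xi_j}{\beta},\qquad 2K_{j+1}s_{j+1}\eta_{j+1}\le\frac{(1-\beta)\xi_j}{\beta}. \tag{18}$$

Both inequalities become equalities as $Q\to\infty$, and their right sides differ by exactly $\xi_j$.

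*Congestion number.* Eqs. (17) and (18) give $|\zeta_j|\le\xi_j/\beta$. Thus the recomputed flows at level $j$ differ from $P_j$ by a fraction at most $\xi_j/\beta$. This also holds at level 0, since $|R|\le1=\xi_0$. In grid $j$, the flow $f_a'$ consequently differs from $F_j$ by a fraction at most

$$\frac{\xi_{j-1}+q\xi_j}{\beta(1+q)}=\frac{2-\beta}{\beta^2}\,\eta_j\le b\eta_j .$$

Hence $\hat f_a\le F_j(1+b\eta_j)$ and $\sigma_a\le s_j$. Along any street, the sum of the $\sigma_a$ is at most $\Lambda/(1+q)+\Lambda q/(1+q)=\Lambda$.

*Misplaced flow and error.* Fix $n$ and let $Q\to\infty$. In the limit, Eqs. (17) and (18) give $|\zeta_j-\xi_j|\le4b\eta_j\xi_j/\beta$ for $1\le j\le n$. Since κ ≤ 1,

$$|R(\zeta_j)-\xi_j|\le\frac{4b\eta_j\xi_j}{\beta}+\frac{\xi_j^2}{2\beta^2}\le\frac{9\,\tau^{4j-1}}{\beta^3}.$$

The total flow at level $j$ is at most $2q^{2j}$, and tends to this value. Level 0 contributes at most 4 to $M$. In the limit, the other levels contribute at most

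$$\frac{18}{\beta^3\tau}\sum_{j\ge1}(q\tau^2)^{2j}\le\frac{18\,q\tau}{\beta^4}.$$

Finally, $E\to2\sum_{j=0}^nq^{2j}\xi_j$. All the claims hold for sufficiently large $Q$. □

**Theorem 3.** *For the family $\mathcal U$, with α(Λ) defined by Eq. (1),*

$$\omega_{\mathcal U}(\Lambda,\varepsilon)\asymp\begin{cases}\varepsilon, & 0<\Lambda<1/2,\\[4pt] \varepsilon\,\dfrac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}, & \Lambda=1/2,\\[8pt] \varepsilon^{\alpha(\Lambda)}, & \Lambda>1/2.\end{cases}$$

**Proof.** For Λ < 1/2, the upper bound is Theorem 2(i). The lower bound holds because $E=M$ when no link is congested.

In the other two cases we use the fact that $N$ can be increased at will by adding captive travelers on a separate uncongested route. This leaves $M$, $E$ and the congestion number unchanged.

Let Λ > 1/2. The upper bound is Theorem 2(iii). For the lower bound, let $p=1/\alpha$, let τ attain $m(p)=\kappa$, and put $q=\tau^{-p}$. Then Eq. (16) holds. Lemma 7 gives

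$$M\le C_1,\qquad N\le C_2q^{2n},\qquad E\ge q^{2n(1-\alpha)},$$

with constants depending only on Λ. Take the largest $n$ with $C_2q^{2n}\le C_1/\varepsilon$, and increase $N$ to $C_1/\varepsilon$. Then $M/N\le\varepsilon$, and $E/N$ is at least a constant times $\varepsilon^\alpha$.

Let Λ = 1/2. For $p=1+\delta$ with $0<\delta<1$,

$$1-m(p)\ge\frac12\min_{0\le\tau\le1}(1-\tau^\delta+\tau)\ge\frac\delta8\ln\frac1\delta .$$

Indeed, if $\tau\ge\sqrt\delta$ then $\tau\ge\delta\ln(1/\delta)$. Otherwise $1-\tau^\delta\ge1-\delta^{\delta/2}\ge(\delta/4)\ln(1/\delta)$. Choose $\delta=1/\ln(1/\varepsilon)$. Then $\varepsilon^{1/p}\le e\,\varepsilon$, and Eq. (15) gives the upper bound.

For the lower bound take $q=n\ge2$, and let τ be the positive root of Eq. (16) with κ = 1. From $1/\tau=1+q+q\tau$ we obtain $n+1<1/\tau<n+2$. Thus $q\tau<1$, $\beta\ge2/3$, and $(q\tau)^{2j}\ge e^{-4}$ for $j\le n$. Lemma 7 gives

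$$M\le100,\qquad N\le3n^{2n},\qquad E\ge e^{-4}n .$$

Take the largest $n$ with $3n^{2n}\le100/\varepsilon$, and increase $N$ to $100/\varepsilon$. This $n$ is of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. □

The estimates in Lemma 7 remain valid if $R$ is replaced by tanh. Doubling every $c_j$ turns that response into binary logit with dispersion at most μ, and doubles the congestion number. For Λ > 1, the best exponent for logit models thus lies between α(Λ) and α(Λ/2). The threshold itself is the same for logit as for the whole family.

**Theorem 4.** *Among binary logit models in $\mathcal U$ with common dispersion μ, and solutions with congestion number at most Λ, the supremum of $E/M$ is at least $\sum_{j\ge0}(2\Lambda)^j$. Hence it is finite if and only if Λ < 1/2, and the constant in Theorem 2(i) is optimal within a factor of 2.*

**Proof.** Fix $n$ and let $K$ be large. Arrange populations in a rooted tree of depth $n$, in which every non-leaf has $2K$ children. A population at depth $j$ has $K^{2j}$ travelers and two alternatives. Choose fixed costs so that one of them, the *minor* alternative, has equilibrium share $1/K$.

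Each of the two routes of a non-leaf population shares one congested link with the minor route of each of $K$ children, so that every child is met once. There are no other congested links. Each congested link has $\sigma_a=\Lambda/(K+2)$ at equilibrium. A route contains at most $K+1$ of them, so all solutions near equilibrium have congestion number below Λ.

Move $z_g$ travelers of each population $g$ to its minor alternative. To first order, $\mathbf d-\mathbf d'$ on the minor alternatives equals $(\mathrm{Id}+T)\mathbf z$ for a matrix $T$.

A link shared by depths $j-1$ and $j$ has $\mu t_a'=\Lambda K^{-2j}(1+O(1/K))$. The minor flow at depth $j$ responds to the cost difference at rate $\mu K^{2j-1}(1-1/K)$. The only non-zero entries in column $g$ of $T$ are therefore:

- $\pm(\Lambda/K)(1+O(1/K))$ in the row of each child of $g$;
- $O(1/K)$ on the diagonal;
- $O(K^{-3})$ in the row of the parent of $g$.

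Let $T_0$ contain only the leading entries $\pm\Lambda/K$. In the $\ell_1$ operator norm, $\|T-T_0\|=O(1/K)$. The matrix $(\mathrm{Id}+T_0)^{-1}=\sum_{j=0}^n(-T_0)^j$ has norm $\sum_{j=0}^n(2\Lambda)^j$, which is attained by its root column.

Take $\mathbf z$ to be a small multiple of the root column of $(\mathrm{Id}+T)^{-1}$. Letting the multiple tend to zero, and then $K\to\infty$, gives $E/M\to\sum_{j=0}^n(2\Lambda)^j$. Since $n$ is arbitrary, the first claim follows. The others follow from Theorem 2(i). □

## 7. Conclusions and future research

Total misplaced flow cannot in general be read as the number of trips in error. For the gravity family with BPR costs and exact assignment, the worst-case error is of order $\sqrt{NM}$ at every positive congestion level. For the random utility family it is proportional to $M$ only when Λ < 1/2, and it is of order $N^{1-\alpha}M^\alpha$ above this threshold. With μ = 0.1 per minute, the threshold corresponds to a route delay of 75 seconds.

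Eqs. (6) and (15) give guarantees that can be evaluated from the current solution, at the price of one additional loading. For illustration, take $N=1.4$ million, $M=1000$, Λ = 4 and exact assignment. The second bound in Eq. (6) is then about 38,000 trips. If the link flow discrepancies are evenly spread, in the sense of Section 4, the first bound is at most 2000. Reporting Θ along with the misplaced flow and the average excess cost would distinguish these situations.

The lower bounds are worst-case statements. They match the upper bounds in order, not in their constants, and they use specially built networks with sparse sets of O–D pairs. How much amplification occurs in calibrated regional models remains to be measured. The exact exponent for plain multinomial logit is also open, as is the question of which geographic restrictions restore a linear bound.

## References

Bagchi, D., Boyles, S.D., 2026. Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.

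Bar-Gera, H., Boyce, D., 2003. Origin-based algorithms for combined travel forecasting models. Transportation Research Part B 37, 405–422.

Boyce, D., Ralevic-Dekic, B., Bar-Gera, H., 2004. Convergence of traffic assignments: how much is enough? Journal of Transportation Engineering 130, 49–55.

Conti, S., Faraco, D., Maggi, F., 2005. A new approach to counterexamples to L¹ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. Archive for Rational Mechanics and Analysis 175, 287–300.

Dafermos, S., Nagurney, A., 1984. Sensitivity analysis for the asymmetric network equilibrium problem. Mathematical Programming 28, 174–184.

Englert, M., Franke, T., Olbrich, L., 2010. Sensitivity of Wardrop equilibria. Theory of Computing Systems 47, 3–14.

Evans, S.P., 1976. Derivation and analysis of some models for combining trip distribution and assignment. Transportation Research 10, 37–57.

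Fisk, C., 1980. Some developments in equilibrium traffic assignment. Transportation Research Part B 14, 243–255.

Li, Y., Chen, S., Jin, Y., 2026. Certified benefit intervals for network changes under user equilibrium. arXiv:2611.36458.

Liskevich, V.A., Perelmuter, M.A., 1995. Analyticity of submarkovian semigroups. Proceedings of the American Mathematical Society 123, 1097–1104.

Mangasarian, O.L., Shiau, T.-H., 1986. Error bounds for monotone linear complementarity problems. Mathematical Programming 36, 81–89.

Martín, M., Merí, J., 2009. A note on the numerical index of the $L_p$ space of dimension two. Linear and Multilinear Algebra 57, 201–204.

Pang, J.-S., 1987. A posteriori error bounds for the linearly-constrained variational inequality problem. Mathematics of Operations Research 12, 474–484.
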